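\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\C{\mathbb{C}}
\def\OK{\mathcal{O}}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\def\tr{\operatorname{tr}}
\def\Mult{\operatorname{Mult}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\exampleqed}{\hfill $\diamond$}

\title{Deciding Geoffrion's theorem over real number fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

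\begin{abstract}
Geoffrion's theorem identifies the Lagrangian bound of an integer program with an optimum over the convex hull of the set $X$ defined by the non-dualized constraints. Dey, Meunier, and Mor\'an showed that it can fail for irrational data, and asked for further conditions under which it holds. We determine the real number fields $K$ for which a complete and effective criterion exists. Let $X$ be given by linear inequalities with coefficients in $K$, auxiliary integer variables being allowed. Whether the theorem holds for $X$, for all objectives and all dualized systems that are feasible over the convex hull, is decidable if $K$ has degree at most two, and undecidable otherwise. The same dichotomy holds without auxiliary variables when the objective and the dualized matrix are given and the right-hand side varies. The positive part rests on a finite description of integer hulls over real quadratic fields.
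\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Irrational polyhedra; Integer hulls; Undecidability}

\maketitle

\section{Introduction}

\subsection{Lagrangian bounds with irrational data}

Let $X\subseteq\Z^n$, $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$. Dualizing the linear constraints of the integer program
\begin{equation}\label{eq:ip}
\inf\{c\cdot x\colon Ax\geq b,\ x\in X\}
\end{equation}
gives the dual function and the {\em Lagrangian bound}
\[
\G(\lambda)\coloneqq\inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X\}\,,\qquad v^L\coloneqq\sup\{\G(\lambda)\colon\lambda\in\R^m_+\}\,.
\]
This bound is to be compared with the value of the convexified program
\begin{equation}\label{eq:conv}
v^\star\coloneqq\inf\{c\cdot x\colon Ax\geq b,\ x\in\conv(X)\}\,,
\end{equation}
and with the value $\bar v^\star$ obtained by putting the closure $\cconv(X)$ in place of $\conv(X)$. Since $\G$ does not change when $X$ is replaced by $\conv(X)$ or $\cconv(X)$, we always have $v^L\leq\bar v^\star\leq v^\star$. Geoffrion's theorem~\cite{geoffrion} says that the three values coincide for feasible programs when $\conv(X)$ is a polyhedron. By Meyer's theorem~\cite{meyer74}, this covers all sets described by rational linear inequalities, with or without auxiliary integer variables.

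Dey, Meunier, and Mor\'an~\cite{dmm} showed that a coefficient $\sqrt2$ in the description of $X$ is enough to produce $v^L<\bar v^\star$. They also gave sufficient conditions for equality, of which we recall two.
\begin{itemize}
\item If $\cconv(X)$ is {\em locally polyhedral} (it meets each box in a polytope) and the infimum defining $\bar v^\star$ is attained, then $v^L=\bar v^\star$ \cite[Theorem~1.2]{dmm}.
\item If $Ax\geq b$ is a single rational inequality and $c\cdot x$ is bounded below on $X\neq\varnothing$, then $v^L=\bar v^\star=v^\star$ \cite[Theorem~1.4]{dmm}.
\end{itemize}
They asked whether attainment can be dropped from the first statement, and whether more rows can be allowed in the second. Pelleriti, Plato, Zimmer, and Pokutta~\cite[Section~3.3]{zero} answered both questions with counterexamples. The broader problem raised in~\cite{dmm} is to find further conditions for the validity of the theorem, possibly through a form of finite generation that would replace Meyer's theorem.

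We show how far this search can go for linear constraints with algebraic coefficients. Over a quadratic field, a finite generation theorem holds and leads to a complete criterion. Over any field of larger degree, there is no complete effective criterion for the problems listed next.

\subsection{A dichotomy}

A {\em real number field} is a subfield $K$ of $\R$ of finite degree $[K:\Q]$. Its elements are encoded by their rational coordinates in a fixed basis. A {\em $K$-polyhedron} is the solution set of finitely many non-strict linear inequalities with coefficients in $K$. A set $X\subseteq\Z^n$ is {\em $K$-representable} if it is the projection of $P\cap\Z^{n+n'}$ onto the first $n$ coordinates, for some $K$-polyhedron $P\subseteq\R^{n+n'}$. Such a set is given to an algorithm through the inequalities of $P$. The last $n'$ variables are {\em auxiliary}: they appear neither in the objective nor in the dualized constraints.

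\begin{theorem}\label{thm:main}
Let $K$ be a real number field. Each of the following problems is decidable if $[K:\Q]\leq2$, and undecidable if $[K:\Q]\geq3$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item\label{pb:set} Given a $K$-representable set $X$, decide whether $v^L=v^\star$ for all real $A,b,c$ such that~\eqref{eq:conv} is feasible.
\item\label{pb:rhs} Given a $K$-polyhedron $P\subseteq\R^n$ and integral $A$ and $c$, decide, for $X=P\cap\Z^n$, whether $v^L=v^\star$ for all real $b$ such that~\eqref{eq:conv} is feasible.
\item\label{pb:closed} Given a $K$-representable set $X$, decide whether $\conv(X)$ is closed.
\item\label{pb:loc} Given a $K$-representable set $X$, decide whether $\cconv(X)$ is locally polyhedral.
\end{enumerate}
The same holds for~\ref{pb:set} and~\ref{pb:rhs} with $\bar v^\star$ in place of $v^\star$.
\end{theorem}

The field $\Q(\sqrt2)$, used in all the counterexamples of~\cite{dmm}, is thus on the decidable side, whereas $\Q(\sqrt[3]2)$ and $\Q(\sqrt2,\sqrt3)$ are not. The undecidability is not inherited from integer feasibility, which is decidable for polyhedra with algebraic coefficients by a theorem of Khachiyan and Porkolab~\cite{kp}.

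\subsection{The two sides of the dichotomy}

The negative part of Theorem~\ref{thm:main} comes from a stronger statement. In a single system of inequalities with one integer parameter, the values of the parameter for which Geoffrion's theorem fails can form any recursively enumerable set.

\begin{theorem}\label{thm:univ}
Let $K$ be a real number field of degree at least three, and let $E$ be a recursively enumerable set of positive integers. There are an integer $n$ and a $K$-representable set $\mathcal X\subseteq\Z\times\Z^n$ whose slices $X_t\coloneqq\{x\colon(t,x)\in\mathcal X\}$ lie in $\{x\colon x_n\geq1\}$ and satisfy the following for every integer $t\geq1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{yes} If $t\notin E$, then $\conv(X_t)$ is closed and locally polyhedral, and for $X=X_t$ we have $v^L=\bar v^\star=v^\star$ for all real $A,b,c$ such that~\eqref{eq:conv} is feasible.
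\item\label{no} If $t\in E$, then $\conv(X_t)$ is not closed, $\cconv(X_t)$ is not locally polyhedral, and some feasible program~\eqref{eq:ip} with $X=X_t$ and objective $x_n$ has
\[
v^L=1\qquad\text{and}\qquad\bar v^\star=v^\star=2\,.
\]
Its dualized system can be chosen to consist of two inequalities with integral data. It can also be chosen to consist of equations $x_i=b_i$ with $b_i\in\Z$, for $1\leq i\leq n-2$.
\end{enumerate}
\end{theorem}

This gives a sharp contrast with the second result of~\cite{dmm} recalled above. For objectives bounded below on $X$, one rational row never creates a gap, while no algorithm decides whether two rational rows can create one on a given $K$-representable set. Moreover, when $E$ is not recursive, its complement is not recursively enumerable. Every sufficient condition that can be confirmed by a finite computation on the input therefore misses some of the positive instances of~\ref{pb:set}.

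The positive part comes from the following substitute for Meyer's theorem.

\begin{theorem}\label{thm:quad}
Let $K$ be a real quadratic field, and let $\varepsilon>1$ be a unit of norm $1$ in its ring of integers. Given a $K$-representable set $X\subseteq\Z^n$, one can compute finitely many $K$-polyhedral cones $R_i\subseteq\R^n$ and vectors of Laurent polynomials $f_i\in K[T_1^{\pm1},\dots,T_{k_i}^{\pm1}]^n$, with $k_i\geq0$, such that the sets
\[
S_i\coloneqq\bigl\{f_i(\varepsilon^{j_1},\dots,\varepsilon^{j_{k_i}})\colon j\in\Z_+^{k_i}\bigr\}
\]
are contained in $X$ and
\[
\conv(X)=\conv\Bigl(\bigcup_i(S_i+R_i)\Bigr)\,.
\]
\end{theorem}

No closure is taken here, although $\conv(X)$ may fail to be closed and may have infinitely many extreme points. Each $S_i$ is a linear image of one orbit of a finitely generated commutative monoid of matrices, acting diagonally on the monomials of $f_i$. The theorem thus provides, over quadratic fields, a link of the kind suggested in~\cite[Section~3]{dmm} between Geoffrion's theorem and finite generation under an action. For planar cones, it reflects Lagrange's theorem on periodic continued fractions.

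Degree two is already known to be the threshold for the full first-order theory of linear inequalities over $K$ in integer variables. That theory is decidable for quadratic fields, by Hieronymi's work with finite automata~\cite{hieronymi}. For larger degrees, Hieronymi, Nguyen, and Pak~\cite{hnp} proved undecidability with four alternating blocks of quantifiers. (See Reid~\cite{reid} for a two-block result in a different extension of Presburger arithmetic.) Neither result applies directly to our problems. Convex combinations and multipliers involve products of real variables, which that theory lacks. In the other direction, a convex hull records little of the set that generates it. We therefore need an encoding with only two blocks (Lemma~\ref{lem:re}), and a way to store arbitrary integers in extreme points (Lemma~\ref{lem:vertex}). Classical ideas used along the way are credited where they appear.

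\section{Proofs}

\subsection{Preliminary results}

A {\em $K$-formula} is a Boolean combination of linear inequalities with coefficients in $K$, in integer variables. The first lemma says that disjunctions and strict inequalities cost nothing once an irrational number is available. The use of an irrational constant to model an unbounded disjunction goes back to Meyer~\cite{meyer75}.

\begin{lemma}\label{lem:repr}
Let $K\neq\Q$ be a real number field and let $\Phi(x,w)$ be a $K$-formula. Then $\{x\in\Z^n\colon\exists w\in\Z^{n'}\ \Phi(x,w)\}$ is $K$-representable.
\end{lemma}

\begin{proof}
Fix an irrational $\alpha\in K$. Write $\Phi$ as a disjunction of systems of strict and non-strict inequalities. The fractional parts of the positive multiples of $\alpha$ are non-zero and dense in $[0,1]$. Hence $\ell>0$ holds if and only if there are integers $s,s'$ with $s\geq1$ and $0\leq\alpha s-s'\leq\ell$. After adding variables, it remains to represent a disjunction of non-strict systems $B^iz\geq\beta^i$, $1\leq i\leq k$. Introduce integers $\zeta_i,s_i,s_i'$ subject to
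\[
0\leq\zeta_i\leq1\,,\qquad\sum_i\zeta_i=k-1\,,\qquad0\leq\alpha s_i-s_i'\leq\zeta_i\,,\qquad B^iz+s_i\mathbf 1\geq\beta^i\,.
\]
Exactly one $\zeta_i$ is zero. For this index $s_i=0$, so the $i$th system is enforced. For the other indices, $s_i$ can be arbitrarily large.
\end{proof}

The next proposition will give part~\ref{yes} of Theorem~\ref{thm:univ}. It uses a theorem of Looijenga~\cite[Theorem~2.2]{looijenga}: if $\Omega\subseteq\R^k$ is an open convex cone containing no line, then $\conv(\Omega\cap\Z^k)$ meets every rational polytope in a rational polytope.

\begin{proposition}\label{prop:cone}
Let $\Omega\subseteq\R^k$ be the interior of a full-dimensional pointed polyhedral cone, and let $X=(\Omega\cap\Z^k)\times\Z^l$ with $l\geq0$. Then $\conv(X)$ is closed and locally polyhedral, and $v^L=v^\star$ whenever~\eqref{eq:conv} is feasible.
\end{proposition}

\begin{proof}
The first claim follows from Looijenga's theorem. Put $C=\conv(X)$ and $R=\overline\Omega\times\R^l$, so that $X\subseteq R$. As $X+X\subseteq X$, every point of $X$ is a recession direction of the closed set $C$. These directions are dense in $R$, and so $C+R=C$.

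We may assume that $v^\star$ is finite. Let $Q=\{x\colon Ax\geq b\}$ and pick $x^0$ in the relative interior of $Q\cap C$. By Looijenga's theorem, there is a (possibly empty) integral system $Bx\geq\beta$, tight at $x^0$, whose solution set $T$ coincides with $C$ near $x^0$. Convexity gives $C\subseteq T$. The function $g(x)\coloneqq\mathbf 1\cdot(Bx-\beta)$ is nonnegative on $T$ and integral on $X$. By the choice of $x^0$, it vanishes on $Q\cap C$. It also vanishes on $Q\cap T$, since a segment from $x^0$ to a point of $Q\cap T$ starts with a piece of $Q\cap C$. Farkas's lemma then provides $\mu\in\R^m_+$ with
\[
\mu\cdot(b-Ax)\geq g(x)\qquad\text{for all }x\in T\,.
\]

The set $F\coloneqq\{x\in C\colon g(x)=0\}$ contains $Q\cap C$ and has $x^0$ in its relative interior. Strong duality for affine constraints with a feasible point in the relative interior of the domain~\cite[Theorem~28.2]{rockafellar} gives $\lambda\in\R^m_+$ such that
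\[
f(x)\coloneqq c\cdot x+\lambda\cdot(b-Ax)\geq v^\star\qquad\text{for all }x\in F\,.
\]
Let $f_0$ and $g_0$ be the linear parts of $f$ and $g$, and let $r\in R$. The half-line $x^0+\R_+r$ lies in $C$, so $g_0(r)\geq0$. If $g_0(r)=0$, it lies in $F$, so $f_0(r)\geq0$. Since $R$ is finitely generated, $f_0+Mg_0$ is nonnegative on $R$ for some $M\geq0$. Thus $f+Mg$ is bounded below on $X$. As $g\geq1$ on $X\setminus F$, increasing $M$ gives $f+Mg\geq v^\star$ on all of $X$. Therefore $\G(\lambda+M\mu)\geq v^\star$.
\end{proof}

\subsection{Units in degree at least three}\label{subsec:units}

In this subsection, $K$ is a real number field of degree $d\geq3$ with ring of integers $\OK$. Its embeddings into $\C$ are $\sigma_0,\dots,\sigma_{d-1}$, where $\sigma_0$ is the inclusion. The difference with quadratic fields lies in the following lemma. Units with nearly equal conjugates were used in a similar way by Cassels and Swinnerton-Dyer~\cite{csd}.

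\begin{lemma}\label{lem:units}
There are units $u_k>1$ of $\OK$ and non-zero vectors $\theta_k\in\C^{d-1}$ such that $u_k\to+\infty$, $\theta_k\to0$, and
\[
\sigma_j(u_k)=u_k^{-1/(d-1)}\exp(\theta_{k,j})\qquad\text{for }1\leq j\leq d-1\,.
\]
\end{lemma}

\begin{proof}
The map $\chi(u)\coloneqq\bigl(\sigma_j(u)u^{1/(d-1)}\bigr)_{j\geq1}$ is a homomorphism from the positive units to $(\C^*)^{d-1}$. By Dirichlet's unit theorem, there are positive units $w_k\to+\infty$ for which $(\log|\sigma_j(w_k)|)_{j\geq0}$ stays at bounded distance from the half-line spanned by $(d-1,-1,\dots,-1)$. Then $\chi(w_k)$ stays in a compact subset of $(\C^*)^{d-1}$. Pass to an increasing subsequence along which $\chi(w_k)$ converges and $u_k\coloneqq w_{k+1}/w_k$ tends to infinity. We get $\chi(u_k)\to(1,\dots,1)$, and we let $\theta_k$ be its coordinatewise principal logarithm.

If $\theta_k$ were zero, the polynomial $\prod_j(T-\sigma_j(u_k))$ would have the simple root $u_k>1$ and a root smaller than $1$ of multiplicity $d-1\geq2$. This is impossible, because it is a power of the minimal polynomial of $u_k$.
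\end{proof}

We now build the lattice in which the construction takes place. Let $I$ be the set of pairs $(i,j)$ with $0\leq i,j\leq d-1$ and $i\neq j$, and put $N=|I|$. Give $\C^I$ the coordinatewise product, and identify each integer with the corresponding constant vector. For $a,a'\in\OK$, set
\[
a\otimes a'\coloneqq\bigl(\sigma_i(a)\sigma_j(a')\bigr)_{(i,j)\in I}\,.
\]
The additive group $\Lambda$ generated by these vectors is a ring. For $y\in\Lambda$, the coordinates $y_{ij}$ are algebraic integers, and the absolute Galois group of $\Q$ permutes them through its transitive action on $\sigma_0,\dots,\sigma_{d-1}$. In particular $\prod_I(T-y_{ij})\in\Z[T]$. We obtain two facts.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} Bounded subsets of $\Lambda$ are finite. For $y\in\Lambda$, both $\tr(y)\coloneqq\sum_Iy_{ij}$ and $\prod_Iy_{ij}$ are integers.
\item\label{L2} If $y\in\Lambda$ and $y_{0j}=0$ for all $j\geq1$, then $y=0$.
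\end{enumerate}
By~\ref{L1}, $\Lambda$ is a lattice in its real span $V$. We fix a basis of $\Lambda$, which identifies $\Lambda$ with $\Z^r$ and $V$ with $\R^r$. All formulas below are written in this basis. Let $\|\cdot\|$ be the maximum norm in this basis. On $V$, it is equivalent to the norm $\max_I|y_{ij}|$.

Split $I$ into three {\em blocks}: $I_0$ consists of the pairs with $i=0$, $I_1$ of those with $j=0$, and $I_2$ of the others. Let $e_0,e_1,e_2$ be their indicator vectors. If $(\omega_s)$ is a basis of $\OK$ and $(\omega_s^*)$ is the dual basis of $K$ for the trace form, then $\sum_s\omega_s^*\sigma_i(\omega_s)$ equals $1$ for $i=0$ and $0$ otherwise. Hence
\[
e_0=\sum_s\omega_s^*\,(\omega_s\otimes1)\,,\qquad e_1=\sum_s\omega_s^*\,(1\otimes\omega_s)\,,\qquad e_2=1-e_0-e_1\,.
\]
So each $e_\nu$ is a vector of $V$ with entries in $K$ in our basis, and the maps $y\mapsto e_\nu y$ have matrices with entries in $K$. The mean $t_\nu(y)\coloneqq\tr(e_\nu y)/|I_\nu|$ of $y$ over the block $I_\nu$ is likewise a linear form with coefficients in $K$.

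Call $y\in V$ {\em $\rho$-balanced} if there are positive reals $\tau_0,\tau_1,\tau_2$ such that $|y_{ij}/\tau_\nu-1|\leq\rho$ whenever $(i,j)\in I_\nu$. Consider the units
\[
h_k\coloneqq u_k\otimes1\qquad\text{and}\qquad g_k\coloneqq u_k\otimes u_k^{d-1}
\]
of the ring $\Lambda$. By Lemma~\ref{lem:units}, $h_k$ is $o(1)$-balanced, and $e_0h_k=u_ke_0$. With the convention $\theta_{k,0}=0$, the coordinate $(i,j)$ of $g_k$ is $\exp(\theta_{k,i}+(d-1)\theta_{k,j})$ times a positive real that depends only on $k$ and on the block. On $I_0$, this real is $1$. Therefore, after discarding finitely many terms,
\[
\eta_k\coloneqq\|e_0(g_k-1)\|
\]
is within constant factors of $\max_j|\theta_{k,j}|$. In particular, $\eta_k>0$ and $\eta_k\to0$. Passing to a subsequence, we may assume that this norm is always attained by the same basis coordinate, with the same sign. Let $\phi(y)$ be that signed coordinate of $e_0y$. Then $\phi$ is a linear form with coefficients in $K$, and
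\[
\phi(g_k-1)=\eta_k\,,\qquad\phi(h_ky)=u_k\phi(y)\quad\text{for all }y\in V\,.
\]
Taking powers coordinate by coordinate, we obtain, uniformly for integers $s\geq0$ with $s\eta_k\leq1$,
\begin{equation}\label{eq:powers}
\begin{gathered}
g_k^s\text{ is }O(s\eta_k)\text{-balanced}\,,\qquad\|e_0(g_k^s-1)\|=O(s\eta_k)\,,\\
\phi(g_k^s-1)=s\eta_k+O(s^2\eta_k^2)\,.
\end{gathered}
\end{equation}

The next lemma stores any integer in two extreme points of an integer hull. Its first part adapts the classical argument that totally positive units are vertices of Klein polyhedra.

\begin{lemma}\label{lem:vertex}
There is a full-dimensional pointed $K$-polyhedral cone in $V$ whose interior $\Gamma$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{expose} If $u\in\Gamma$ is a unit of $\Lambda$, then $\tr(u^{-1}y)\geq N+1$ for all $y\in\Gamma\cap\Lambda$ other than $u$.
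\item\label{code} For every $a\in\Z$, there are units $u,u'$ of $\Lambda$ in $\Gamma$ with $|\phi(u-u')-a|<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a small rational $\delta>0$, put
\[
\Gamma\coloneqq\bigl\{y\in V\colon\|e_\nu y-t_\nu(y)e_\nu\|<\delta\,t_\nu(y)\text{ for }\nu=0,1,2\bigr\}\,.
\]
This is a finite system of strict homogeneous inequalities over $K$, satisfied by $y=1$. If $y$ and $-y$ both belong to $\overline\Gamma$, then all $t_\nu(y)$ vanish, and so $y=0$. Thus $\overline\Gamma$ is pointed. By equivalence of norms, the vectors of $\Gamma$ are $O(\delta)$-balanced. Conversely, once $\delta$ is fixed, $\Gamma$ contains all $\rho$-balanced vectors for $\rho$ small enough.

For~\ref{expose}, let $y\in\Gamma\cap\Lambda$ and $z=u^{-1}y\in\Lambda$, and suppose that $\tr(z)\leq N$. The coordinates of $z$ are non-zero, and their arguments are bounded in absolute value by some $\gamma=O(\delta)$ that does not depend on $u$ or $y$. By~\ref{L1}, $z$ belongs to
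\[
Z_\gamma\coloneqq\Bigl\{z\in\C^I\colon\prod_I|z_{ij}|\geq1,\ \ \sum_I|z_{ij}|\leq\frac N{\cos\gamma},\ \ |\arg z_{ij}|\leq\gamma\text{ for all }(i,j)\Bigr\}\,.
\]
These bounded sets decrease to $\{1\}$ as $\gamma\to0$, by the equality case of the inequality of arithmetic and geometric means. By~\ref{L1}, we can fix $\delta$ so small that $Z_\gamma\cap\Lambda=\{1\}$. Then $y=u$. As traces are integers, \ref{expose} follows.

For~\ref{code}, we may assume $a\geq0$ by symmetry. For each $k$, choose $l=l(k)$ with $u_k\eta_l\leq1/k$, and put $s=\lfloor a/(u_k\eta_l)\rfloor$. As $k\to\infty$, we have $u_ks\eta_l\to a$ and $s\eta_l\to0$. By~\eqref{eq:powers}, the units $u=h_kg_l^s$ and $u'=h_k$ are $o(1)$-balanced, so they eventually lie in $\Gamma$. Moreover,
\[
\phi(u-u')=u_k\,\phi(g_l^s-1)=u_ks\eta_l\bigl(1+O(s\eta_l)\bigr)\longrightarrow a\,.\qedhere
\]
\end{proof}

The same units allow us to multiply integers using linear inequalities and one alternation of quantifiers. The point is that certain boxes contain no lattice points other than the multiples of a single vector.

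\begin{lemma}\label{lem:re}
For every recursively enumerable set $E$ of positive integers, there is a $K$-formula $\Phi$ such that, for all integers $t\geq1$,
\[
t\notin E\quad\Longleftrightarrow\quad\forall a\in\Z^p\ \ \exists a'\in\Z^q\ \ \Phi(t,a,a')\,.
\]
\end{lemma}

\begin{proof}
For $z=(a,y)\in\Z\times\Lambda$, define the linear forms $\pi(z)=a$ and $\psi(z)=\phi(y-a)$, and consider the four seminorms
\[
|a|\,,\qquad\|e_0(y-a)\|\,,\qquad\|e_1y\|\,,\qquad\|e_2y\|\,.
\]
Write $z\preceq W$ if none of the four is larger at $z$ than at $W$. This relation is a $K$-formula. Let $\Mult(w,W)$ be the following universal statement: $\pi(w)=1$, $\pi(W)\geq1$, and every $z\in\Z\times\Lambda$ with $z\preceq W$ satisfies the two implications
\[
0\leq\pi(z)<\pi(W)\ \Longrightarrow\ z+w\preceq W\,,\qquad\qquad\pi(z)=\pi(W)\ \Longrightarrow\ z=W\,.
\]
Starting from $0\preceq W$, the first implication gives $\pi(W)w\preceq W$ by induction. Hence
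\begin{equation}\label{eq:sound}
\Mult(w,W)\quad\Longrightarrow\quad W=\pi(W)\,w\,.
\end{equation}

Put $w_k(s)\coloneqq(1,g_k^s)$. We claim that, for fixed positive integers $s$ and $M$,
\begin{equation}\label{eq:complete}
\Mult\bigl(w_k(s),Mw_k(s)\bigr)\text{ holds for all large }k\,.
\end{equation}
It is enough to show that every $z=(a,y)\preceq Mw_k(s)$ equals $aw_k(s)$. Write $g=g_k^s$ and $\zeta=g^{-1}y-a\in\Lambda$. The constants in the following estimates depend on $s$ and $M$, but not on $k$ or $z$. We have $|a|\leq M$. For $\nu=1,2$, we have $\|e_\nu y\|\leq M\|e_\nu g\|$, and $g$ is $o(1)$-balanced, so that $e_\nu\zeta=O(1)$. On the block $I_0$, the coordinates of $g$ tend to $1$, and~\eqref{eq:powers} gives
\[
e_0\zeta=g^{-1}\bigl(e_0(y-a)-a\,e_0(g-1)\bigr)=O(\eta_k)\,.
\]
By~\ref{L1}, $\zeta$ thus ranges over a fixed finite set. For large $k$, the last estimate forces $e_0\zeta=0$, and then $\zeta=0$ by~\ref{L2}. This proves~\eqref{eq:complete}.

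Now let $a_1,a_2,a_3$ be positive integers. We show that $a_3=a_1a_2$ if and only if there are $w,w^-,w^+,W_1,W_3,W^-,W^+$ in $\Z\times\Lambda$ such that
\begin{gather*}
\Mult(w,W_1)\,,\quad\Mult(w,W_3)\,,\quad\Mult(w^-,W^-)\,,\quad\Mult(w^+,W^+)\,,\\
\pi(W_1)=a_1\,,\qquad\pi(W^-)=\pi(W^+)=a_2\,,\qquad\pi(W_3)=a_3\,,\\
\psi(w^-)<\psi(W_1)<\psi(w^+)\,,\qquad\psi(W_3-w)<\psi(W^-)\,,\qquad\psi(W^+)<\psi(W_3+w)\,.
\end{gather*}
If such vectors exist, then~\eqref{eq:sound} gives
\[
(a_3-1)\psi(w)<a_2\psi(w^-)<a_1a_2\psi(w)<a_2\psi(w^+)<(a_3+1)\psi(w)\,.
\]
Thus $\psi(w)>0$ and $|a_1a_2-a_3|<1$. Conversely, if $a_3=a_1a_2$, take $w=w_k(2a_2)$ and $w^\pm=w_k(2a_1a_2\pm1)$, together with their prescribed multiples. For large $k$, the first line holds by~\eqref{eq:complete}. The strict inequalities hold as well, because $\psi(w_k(s))/\eta_k\to s$ by~\eqref{eq:powers}.

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{matiyasevich}, the condition $t\in E$ is equivalent to the solvability in positive integers of a finite system of equations of the forms $a_1=1$, $a_3=a_1+a_2$, and $a_3=a_1a_2$, one of whose variables is set to $t$. Replace each product by the statement above, and collect the quantifiers. This expresses $t\in E$ by a block of existential quantifiers, followed by a block of universal quantifiers and a $K$-formula. The negation has the required form.
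\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

We start from the integer points of an open cone and remove some of them. Nothing is removed if $t\notin E$. If $t\in E$, what remains on one face is a variant of the counterexamples in~\cite[Example~1.2]{dmm} and~\cite{zero}.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Take $\Gamma$ from Lemma~\ref{lem:vertex}, and $\Phi,p,q$ from Lemma~\ref{lem:re}. Fix an irrational $\alpha>0$ in $K$, and put
\[
\Delta\coloneqq\{\xi\in\R^3\colon\alpha\xi_1+\xi_2>0,\ \xi_3>|\xi_1|\}\,,\qquad\xi^0\coloneqq(0,1,1)\in\Delta\,.
\]
Let $n=2pr+4$ and $\Omega\coloneqq\Gamma^{2p}\times\Delta\times(0,+\infty)$. This is the interior of a full-dimensional pointed $K$-polyhedral cone in $\R^n$. We write its points as $x=(y,\xi,z)$, with $y=(y_1,\dots,y_{2p})$. Each $y\in\Lambda^{2p}$ determines a unique $a(y)\in\Z^p$ through the inequalities
\[
-1/2\leq\phi(y_i-y_{p+i})-a_i(y)<1/2\qquad(1\leq i\leq p)\,.
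\]
Let $X_t$ consist of the points of $\Omega\cap\Z^n$ that satisfy at least one of the following conditions:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\Phi(t,a(y),a')$ holds for some $a'\in\Z^q$;
\item\label{C2} $\xi\in\xi^0+\Delta$;
\item\label{C3} $\xi=\xi^0$ and $z\geq2$.
\end{enumerate}
By Lemma~\ref{lem:repr}, the set $\mathcal X=\{(t,x)\colon x\in X_t\}$ is $K$-representable. Its points satisfy $x_n=z\geq1$.

If $t\notin E$, then~\ref{C1} always holds. So $X_t=\Omega\cap\Z^n$, and Proposition~\ref{prop:cone} gives~\ref{yes}.

Suppose now that $t\in E$. By Lemma~\ref{lem:re} and Lemma~\ref{lem:vertex}\ref{code}, there is a tuple of units $y^*\in\Gamma^{2p}$ for which~\ref{C1} fails. The affine function
\[
H(y)\coloneqq\sum_{i=1}^{2p}\Bigl(\tr\bigl((y_i^*)^{-1}y_i\bigr)-N\Bigr)
\]
has integral coefficients and vanishes at $y^*$. By Lemma~\ref{lem:vertex}\ref{expose}, it is at least $1$ at every other point of $(\Gamma\cap\Lambda)^{2p}$. Put
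\[
L(x)\coloneqq2H(y)+\alpha\xi_1+\xi_2-1\,.
\]
Every point of $X_t$ is of one of three types:
\begin{itemize}
\item $y\neq y^*$, and then $L(x)>1$;
\item $y=y^*$ and~\ref{C2} holds, and then $L(x)=\alpha\xi_1+\xi_2-1>0$;
\item $y=y^*$ and~\ref{C3} holds, and then $L(x)=0$ and $z\geq2$.
\end{itemize}
We minimize $z$ and dualize either of the systems
\begin{gather}
\xi_1\leq0\,,\qquad2H(y)+\xi_2\leq1\,,\label{eq:two}\\
y=y^*\,,\qquad\xi_1=0\,,\qquad\xi_2=1\,,\label{eq:fix}
\end{gather}
each equation being read as two inequalities. Both systems imply $L(x)\leq0$, and both are satisfied by $(y^*,\xi^0,2)\in X_t$. In particular, \eqref{eq:ip} is feasible and $v^\star\leq2$.

Let us show that $\bar v^\star\geq2$. Fix $T>0$. The positive values of $\alpha\xi_1+\xi_2-1$ at integer pairs with $|\xi_1|<T$ are at least $1/M$, for some $M=M(T)\geq1$. We claim that
\begin{equation}\label{eq:valid}
z+M\,L(x)+\xi_3/T\geq2\qquad\text{on }X_t\,.
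\end{equation}
Indeed, $z\geq1$ and the other two terms are nonnegative. This settles the points with $\xi_3\geq T$, and those of the first and third types. The remaining points have $|\xi_1|<\xi_3<T$, and so $M\,L(x)\geq1$. Inequality~\eqref{eq:valid} extends to $\cconv(X_t)$. A point of this set with $L(x)\leq0$ therefore satisfies $z+\xi_3/T\geq2$ for all $T>0$, and so $z\geq2$. Hence $\bar v^\star=v^\star=2$.

Let us show that $v^L=1$. Clearly $\G(0)\geq1$. For every $\rho>0$, there are integer pairs $(\xi_1,\xi_2)$ with $1<\alpha\xi_1+\xi_2<1+\rho$, one with $\xi_1>0$ and one with $\xi_1<0$. With $y=y^*$, $z=1$, and $\xi_3$ large, they give two points of $X_t$ by~\ref{C2}. A convex combination of these points satisfies
\[
y=y^*\,,\qquad\xi_1=0\,,\qquad1<\xi_2<1+\rho\,,\qquad z=1\,.
\]
It violates each row of~\eqref{eq:two} or~\eqref{eq:fix} by at most $\rho$. Thus $\G(\lambda)\leq1+\rho\sum_i\lambda_i$ for all $\lambda\geq0$ and $\rho>0$, and $v^L=1$.

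Since $\bar v^\star$ is attained and exceeds $v^L$, the set $\cconv(X_t)$ is not locally polyhedral, by \cite[Theorem~1.2]{dmm}. Finally, $\cconv(X_t)$ contains $\{y^*\}\times(\xi^0+\overline\Delta)\times\{2\}$, because the rational rays of $\Delta$ are dense in $\overline\Delta$. The point of this set with $\xi=\xi^0+(1,-\alpha,1)$ has $L(x)=0$, whereas all points of $\conv(X_t)$ with $L(x)=0$ have $\xi=\xi^0$. So $\conv(X_t)$ is not closed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}

In this subsection, $K$ is a real quadratic field with ring of integers $\OK$, and $\bar s$ denotes the conjugate of $s\in K$. Thus $\bar\varepsilon=\varepsilon^{-1}$. We first consider a non-empty set of the form
\begin{equation}\label{eq:cell}
Z=\{x\in\Z^n\colon\ell_i(x)=0\text{ for }i\in J,\ \ \ell_i(x)>0\text{ for }i\notin J\}\,,
\end{equation}
where $\ell_1,\dots,\ell_h$ are affine functions with coefficients in $\OK$, among which are all the coordinate functions. Let $W$ be the linear span of $Z-Z$, and put
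\begin{align*}
R&\coloneqq\{r\in W\colon\ell_i(r)\geq\ell_i(0)\text{ for all }i\}\,,\\
S&\coloneqq\{x\in Z\colon x\text{ is not the midpoint of two distinct points of }Z\}\,.
\end{align*}
The first part of the next lemma is close to the closedness results of Dey and Mor\'an~\cite{dm}. The second combines an argument of Hayes and Larman~\cite{hl} with Liouville's inequality.

\begin{lemma}\label{lem:cell}
We have $\conv(Z)=\conv(S)+R$. Moreover, for $T\geq2$, the set $S$ has $O((\log T)^h)$ points of norm at most $T$.
\end{lemma}

\begin{proof}
Let $x\in Z$ and $r\in R\setminus\{0\}$, and let $U\subseteq W$ be the smallest rational subspace containing $r$. By Kronecker's theorem, the vectors $v-\tau r$ with $v\in U\cap\Z^n$ and $\tau\geq1$ are dense in $U$. So we can find finitely many arbitrarily short vectors $v_j-\tau_jr$ of this form whose convex hull contains $0$. If they are short enough, the points $x+v_j$ belong to $Z$. A convex combination of these points equals $x+\tau r$ with $\tau\geq1$, and hence $x+r\in\conv(Z)$. This proves $\conv(S)+R\subseteq\conv(Z)$.

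Conversely, $\cconv(Z)\subseteq\R^n_+$ contains no line. It is therefore the sum of the convex hull of its extreme points and of its recession cone~\cite[Theorem~18.5]{rockafellar}. The recession cone is contained in $R$. Since $Z$ is closed, the extreme points belong to $Z$ \cite[Theorem~3.5]{klee}, and hence to $S$. This gives the other inclusion.

Let $x\in Z$ have norm at most $T$, and let $i\notin J$. Then $\ell_i(x)$ is a positive element of $\OK$, and both it and its conjugate are $O(T)$. Their product is a non-zero integer, so $1/(\kappa T)\leq\ell_i(x)\leq\kappa T$ for a constant $\kappa$. The vector $(\lfloor\log_2\ell_i(x)\rfloor)_{i\notin J}$ thus takes $O((\log T)^h)$ values. If distinct points $x,x'\in Z$ share a value, then $2\ell_i(x)-\ell_i(x')>0$ for all $i\notin J$. In that case $2x-x'\in Z$, and so $x\notin S$.
\end{proof}

We describe $S$ by a finite automaton. The connection between quadratic irrationals and automata is the basis of~\cite{hieronymi,hnp}. We give a direct proof of the version we need, using the standard bounded-conjugate argument for Pisot bases~\cite{frougny}. For automata in an integer base, convex hulls were studied by Finkel and Leroux~\cite{fl}.

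Put $\tau=\varepsilon+\varepsilon^{-1}\in\Z$ and $q_j=(\varepsilon^j-\varepsilon^{-j})/(\varepsilon-\varepsilon^{-1})$. These numbers form an increasing sequence of integers, with $q_0=0$, $q_1=1$, and $q_{j+1}=\tau q_j-q_{j-1}\leq\tau q_j$ for $j\geq1$. The {\em value} of a word $a=a_L\cdots a_1$ over the alphabet $\{0,\dots,\tau-1\}^n$ is $[a]\coloneqq\sum_jq_ja_j$. By the greedy algorithm, every point of $\Z_+^n$ is the value of some word. Call a subset of $\Z_+^n$ {\em automatic} if the language of all words whose value belongs to it is regular.

\begin{lemma}\label{lem:auto}
Every subset of $\Z_+^n$ defined by a $K$-formula preceded by quantifiers over $\Z_+$ is automatic, and an automaton can be computed from the definition.
\end{lemma}

\begin{proof}
Boolean operations preserve regularity. So does an existential quantifier: we erase one coordinate of each letter, and allow the deletion of leading zero letters. These operations are effective. It thus suffices to treat one inequality $\ell(x)=\ell^0(x)+\beta>0$, where $\ell^0$ is linear and all coefficients are in $\OK$. We have
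\[
(\varepsilon-\varepsilon^{-1})\,\ell([a])=\sum_{j=-L}^L\gamma_j\varepsilon^j\,,\qquad\text{where }\gamma_0=(\varepsilon-\varepsilon^{-1})\beta\text{ and }\gamma_{\pm j}=\pm\ell^0(a_j)\text{ for }j\geq1\,.
\]
The $\gamma_j$ belong to a fixed finite subset of $\OK$. Let $B$ bound their absolute values and those of their conjugates. The sum has the sign of the number obtained from $s=0$ by applying the maps $F_j\colon s\mapsto\varepsilon s+\gamma_j$ for $j=L,L-1,\dots,-L$.

These maps preserve each of the conditions
\[
|\bar s|\leq B/(1-\varepsilon^{-1})\,,\qquad s>B/(\varepsilon-1)\,,\qquad s<-B/(\varepsilon-1)\,.
\]
Only finitely many $s\in\OK$ satisfy the first condition and neither of the other two. Together with two absorbing states for the other two conditions, they form a finite set $\mathcal Q\ni0$ on which all the $F_j$ act. After reading $a_L,\dots,a_j$, the automaton stores the element $F_j\circ\dots\circ F_L(0)$ of $\mathcal Q$ and the map $F_{-L}\circ\dots\circ F_{-j}$ from $\mathcal Q$ to itself. This is a finite amount of information, and it can be updated letter by letter. At the end of the word, together with $F_0$, it determines the sign of $\ell([a])$.
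\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Write each variable, auxiliary or not, as the difference of two nonnegative ones, and split the integer points according to which inequalities are tight. Then $X$ is the image, under an integral linear map, of a finite union of sets of the form~\eqref{eq:cell}. The conclusion of the theorem is preserved by such unions and images, so it is enough to treat one set $Z$.

By Lemma~\ref{lem:auto}, we can test whether $Z$ is empty, and whether it has a point outside a given rational affine subspace. Adding one point at a time, we compute the affine hull of $Z$, and hence $W$ and $R$. By Lemma~\ref{lem:cell}, it remains to write $S$ as a finite union of sets of the form $S_i$.

Order the alphabet with the zero letter first. Call a word {\em canonical} if it does not begin with the zero letter and no lexicographically smaller word of the same length has the same value. Each point of $\Z_+^n$ has exactly one canonical word. Lemma~\ref{lem:auto} applies to $S$ and to the relation $x=x'$, and the lexicographic order is recognized by an automaton. Hence the canonical words of the points of $S$ form a regular language $\mathcal L$, for which we can compute an automaton.

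A word of length $L$ has a value of norm $O(\varepsilon^L)$. By Lemma~\ref{lem:cell}, the language $\mathcal L$ has $O(L^h)$ words of length at most $L$. A regular language of polynomial growth is a finite union of languages of the form
\[
\{w_0v_1^{j_1}w_1\cdots v_k^{j_k}w_k\colon j\in\Z_+^k\}\,,
\]
with fixed words $w_i$ and fixed non-empty words $v_i$ \cite{syzs}. Equality of regular languages is decidable, so such a union can be found by enumeration.

Consider one of these languages. The number $l$ of letters to the right of a given factor $w_i$ or $v_i^{j_i}$ is an affine function of $j$ with integral coefficients. By the formula for the $q_j$, the contribution of $w_i$ to the value has the form $\mu_+\varepsilon^{l}+\mu_-\varepsilon^{-l}$, and that of $v_i^{j_i}$ has the form
\[
\mu_+\,\varepsilon^{l}\,\frac{\varepsilon^{|v_i|j_i}-1}{\varepsilon^{|v_i|}-1}+\mu_-\,\varepsilon^{-l}\,\frac{\varepsilon^{-|v_i|j_i}-1}{\varepsilon^{-|v_i|}-1}\,,
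\]
with computable $\mu_\pm\in K^n$ independent of $j$. The value is therefore a vector of Laurent polynomials in $\varepsilon^{j_1},\dots,\varepsilon^{j_k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the decidability of the first-order theory of the structure $(\R,+,\cdot,<,\varepsilon^\Z)$, the real field with a predicate for the integer powers of a fixed real algebraic number $\varepsilon>1$. It is due to van den Dries~\cite{vdd} for the base $2$. For an algebraic base, see Avigad and Yin~\cite[Section~4]{ay} and the discussion in~\cite[Section~1]{ghm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $[K:\Q]\leq2$. We may assume that $K$ is quadratic. By Theorem~\ref{thm:quad} and Carath\'eodory's theorem, we can compute formulas defining $\conv(X)$ and $\cconv(X)$ in the above structure. It remains to express each problem as a first-order sentence. This is immediate for~\ref{pb:closed}. For~\ref{pb:loc}, a compact convex set is a polytope exactly when its extreme points have no accumulation point.

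For the first two problems, let $C$ be $\conv(X)$ or $\cconv(X)$, and let $v$ be $v^\star$ or $\bar v^\star$ accordingly. We have $v^L<v$ if and only if there are reals $\gamma<\gamma'$ such that
\[
\forall\lambda\geq0\ \ \exists x\in C\quad c\cdot x+\lambda\cdot(b-Ax)\leq\gamma\,,\qquad\quad\forall x\in C\quad\bigl(Ax\geq b\Rightarrow c\cdot x\geq\gamma'\bigr)\,.
\]
Feasibility of~\eqref{eq:conv} is also a first-order condition. This settles~\ref{pb:rhs}. For~\ref{pb:set}, we must also bound the number of rows. Suppose that~\eqref{eq:conv} is feasible and $v^L<\gamma<v$. The convex set $\{x\in C\colon c\cdot x\leq\gamma\}$ contains no solution of $Ax\geq b$. By Helly's theorem, the same is true for a subsystem of at most $n+1$ rows. Passing to this subsystem preserves feasibility, keeps $v\geq\gamma$, and does not increase $v^L$. So it suffices to quantify over systems with $n+1$ rows.

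Suppose now that $[K:\Q]\geq3$, and apply Theorem~\ref{thm:univ} to a recursively enumerable set $E$ that is not recursive. Substituting $t$ in a fixed representation of $\mathcal X$ gives a $K$-polyhedron $P_t$ that represents $X_t$. For~\ref{pb:set} in both versions, for~\ref{pb:closed}, and for~\ref{pb:loc}, the answer on $X_t$ is positive exactly when $t\notin E$.

For~\ref{pb:rhs}, take all the integer points of $P_t$, the objective $x_n$, and the matrix $A$ of the equations $x_i=b_i$, $1\leq i\leq n-2$. Neither $A$ nor $c$ involves the auxiliary variables. Hence $v^L$, $v^\star$, and the feasibility of~\eqref{eq:conv} are the same as for $X_t$. The closed integer hull of $P_t$ projects into $\cconv(X_t)$, so $\bar v^\star$ is at least as large as for $X_t$. In both versions, the answer is again positive exactly when $t\notin E$.
\end{proof}

\section{Concluding remarks}

The undecidability results concern the validity of Geoffrion's theorem over a family of programs. They make no claim about a single instance with $A$, $b$, and $c$ all given. By Theorem~\ref{thm:univ}, they hold in a fixed dimension, with a fixed matrix describing $X$, and they remain true if feasibility is required of~\eqref{eq:ip} instead of~\eqref{eq:conv}. We close with two questions.

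The first is the complexity of the decidable case. Our procedure goes through a general decision method for $(\R,+,\cdot,<,\varepsilon^\Z)$, and it gives no useful bound on the running time.

The second is the role of the auxiliary variables, which our reduction uses in problems~\ref{pb:set}, \ref{pb:closed}, and~\ref{pb:loc}. In particular, for $X=P\cap\Z^n$ and degree at least three, we do not know whether one can decide if $v^L=\bar v^\star$ for all $A,b,c$ such that~\eqref{eq:conv} is feasible. The next example shows that this property is already delicate for four inequalities in four variables.

\begin{example}
Let $\vartheta=[a_0;a_1,a_2,\dots]$ be a positive irrational number. Put $\ell(y)=\vartheta y_1-y_2$, $\Omega=\{y\in\R^2\colon y_1>0,\ \ell(y)>0\}$, $Y=\Omega\cap\Z^2$, and $v_0=(1,a_0)$. Consider
\[
X=\bigl\{(y,w)\in\Z^2\times\Z^2\colon y_1\geq1,\ \ \ell(y)\geq0,\ \ 2w+y-v_0\in\overline\Omega\bigr\}\,.
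\]
We claim that $v^L=\bar v^\star$ holds for all $A,b,c$ with~\eqref{eq:conv} feasible if and only if $a_2,a_4,a_6,\dots$ are all even.

Use the affine coordinates $(y,\xi)$, with $\xi=2w+y-v_0$. Then $X$ consists of the pairs with $y\in Y$, $\xi\in\overline\Omega\cap\Z^2$, and $\xi\equiv y-v_0$ modulo $2$. Let $v_k$ be the pair (denominator, numerator) of the $k$th convergent of $\vartheta$. By Klein's description of continued fractions~\cite{karpenkov}, the vertices of $\conv(Y)$ are $v_0,v_2,v_4,\dots$. We have $v_{k+2}-v_k=a_{k+2}v_{k+1}$, with $v_{k+1}$ primitive. The condition on $\vartheta$ therefore says that all vertices are congruent to $v_0$ modulo $2$.

If they are, then $(v,0)\in X$ for every vertex $v$. Since $X$ is stable under adding vectors of $2Y\times2Y$, it follows that $\cconv(X)=\conv(Y)\times\overline\Omega$. Dualizing the two constraints $\xi\in\overline\Omega$ as well can only lower the Lagrangian bound. Proposition~\ref{prop:cone}, applied to $Y\times\Z^2$, then gives $v^L\geq\bar v^\star$.

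Otherwise, let $v$ be a vertex that is not congruent to $v_0$. Choose an integral affine function $H$ that vanishes at $v$ and is at least $1$ on the rest of $Y$. Minimize $H(y)$ subject to $\ell(\xi)\leq0$, the constant term of $H$ being immaterial. The point $(v_0,0)$ is feasible. There are points $(v,\xi)\in X$ with $\ell(\xi)$ arbitrarily small, so $v^L=0$. All points $(v,\xi)\in X$ have $\xi\neq0$, and hence $\ell(\xi)>0$. As in~\eqref{eq:valid}, for every $T>0$ there is $M\geq0$ such that $H(y)+M\ell(\xi)+\xi_1/T\geq1$ on $X$. Therefore $\bar v^\star\geq1$. \exampleqed
\end{example}

In this example, the equality always holds for $\vartheta=\sqrt2$, and it can fail for the golden ratio. An algorithm for the second question would decide whether all the partial quotients $a_2,a_4,\dots$ of a given algebraic number are even. We know of no such algorithm in degree three or more.

\end{document}
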